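# Near-Optimal Sample Complexity of Second-Order Stationarity under Expectation Constraints without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the number of stochastic evaluations needed to find an approximate second-order KKT point of a nonconvex problem on $\mathbb R^d$ with expectation equality and inequality constraints, when no constraint qualification is assumed. We require bounded first and second derivatives, Lipschitz Hessians, noise of bounded variance, an objective that is bounded below, and a nearly feasible initial point. For gradient, feasibility and curvature tolerances $\epsilon$, $\delta$ and $\gamma$, the answer is
$$\tilde\Theta\big(\delta^{-2}\epsilon^{-3}+\delta^{-4}\gamma^{-5}\big).$$
The upper bound uses only stochastic values, gradients and Hessian-vector products. The lower bound holds in high dimension for all randomized algorithms, even with one constraint, full stochastic Hessians and unlimited reuse of samples. If the constraints are regular at a level $\mu\le\delta/\epsilon$, the same method replaces $\delta$ by $\mu$ in this bound without knowing $\mu$, which is again optimal up to logarithms. When $\mu\gamma>\delta$, this last result uses Hessian matrices in place of products.

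## 1 Introduction

We study problems of the form
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E[F(x,\xi)]\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\in\mathcal I),\tag{1.1}$$
where $c(x):=\mathbb E[C(x,\xi)]\in\mathbb R^m$, all functions may be nonconvex, and only samples are available. Fairness-constrained learning and Neyman–Pearson classification are standard examples.

Bollapragada and Kumar [7] gave the first sample complexity bounds for second-order stationary points of expectation-constrained problems. For equality constraints on $\mathbb R^d$ and $\delta=\epsilon$, their augmented Lagrangian method MESCAL uses $\tilde O(\epsilon^{-6}\gamma^{-2}+\epsilon^{-5}\gamma^{-5})$ evaluations. They also show that a postulated ideal subproblem solver would give $\tilde O(\epsilon^{-5}+\epsilon^{-4}\gamma^{-5})$. Like much of the first-order literature, they assume that
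$$\|\nabla c(x)^\top c(x)\|\ge\mu_0\|c(x)\|\quad\text{for all }x.\tag{1.2}$$

This condition is restrictive. Starting from an infeasible point, the unit-speed steepest ascent curve of $\|c\|$ exists for all time and increases $\|c\|$ at rate at least $\mu_0$. Hence the only bounded $c$ that satisfies (1.2) on $\mathbb R^d$ is $c\equiv0$. Boundedness of $c$ is also assumed in [7], so on $\mathbb R^d$ those hypotheses have to be read locally.

We ask what second-order stationarity costs when (1.2) is dropped, and how much regularity saves. It turns out that the ideal rate of [7] is attainable from a nearly feasible start with no regularity at all. Under bounded-variance noise it is the optimal rate for that setting.

### 1.1 Notation and Preliminary Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms. For a tuple $X=(X_0,\dots,X_m)$ of scalars, vectors or matrices, let $|X|:=(\sum_i\|X_i\|^2)^{1/2}$. Put $G:=(f,c_1,\dots,c_m)$ and $\hat G:=(F,C_1,\dots,C_m)$. The Jacobian of $c$ is $\nabla c(x)\in\mathbb R^{m\times d}$.

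The tolerances $\epsilon,\delta,\gamma$ lie in $(0,1]$, and $\pi\in(0,1)$ is a failure probability. The notation $\tilde O$ hides absolute constants and powers of logarithms of $d$, $1/\pi$ and the inverse tolerances.

For $u\in\mathbb R^m$, let $u_+$ have entries $u_i$ for $i\in\mathcal E$ and $\max\{u_i,0\}$ for $i\in\mathcal I$. The constraint violation is $v(x):=\|c(x)_+\|$. The nearly active set, its tangent space and the admissible multipliers are
$$\mathcal A(x):=\mathcal E\cup\{i\in\mathcal I:c_i(x)\ge-\delta\},\qquad \mathcal N(x):=\{z:\nabla c_i(x)^\top z=0\ \ \forall i\in\mathcal A(x)\},$$
$$\mathcal Y(x):=\{y\in\mathbb R^m:\ y_i\ge0\ \ \forall i\in\mathcal I,\quad y_i=0\ \ \forall i\notin\mathcal A(x)\}.$$

**Definition 1.1.** A point $x$ is an *$(\epsilon,\delta,\gamma)$-point* if $v(x)\le\delta$ and some $\lambda\in\mathcal Y(x)$ satisfies
$$\|\nabla f(x)+\nabla c(x)^\top\lambda\|\le\epsilon,\qquad z^\top\Big(\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\Big)z\ge-\gamma\|z\|^2\quad\forall z\in\mathcal N(x).$$

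For equality constraints and $\delta=\epsilon$, this is the notion used in [7] on $\mathbb R^d$. In general it is a quantitative form of the sequential second-order condition of [3], which holds at local minimizers without a constraint qualification.

**Definition 1.2.** An *evaluation* returns the values, the gradients or the second-order information of $\hat G(\cdot,\xi)$ at one point. Samples are observed only through evaluations. The *sample complexity* $\mathcal W$ is the number of evaluations. We consider three kinds of second-order information.

- **Option I:** products $(\nabla^2\hat G_i(x,\xi)z)_i$, with a fresh sample for each evaluation.
- **Option II:** matrices $(\nabla^2\hat G_i(x,\xi))_i$, with a fresh sample for each evaluation.
- **Option III:** matrices, where one sample may be evaluated at two points.

Counting each component separately, as in [7], multiplies $\mathcal W$ by at most $m+1$.

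**Definition 1.3.** Let $\mu\ge\delta/2$. Problem (1.1) is *$\mu$-regular* if the following holds whenever $\delta/2<v(x)\le\mu$ and $y\in\mathcal Y(x)$ is a unit vector with $y^\top c(x)\ge v(x)-\delta/8$:
$$\|\nabla c(x)^\top y\|\ge\mu\qquad\text{or}\qquad \sum_iy_i\,z^\top\nabla^2c_i(x)z\le-\mu\ \text{ for some unit }z\in\mathcal N(x).$$

**Remark 1.1.** *Every problem is $(\delta/2)$-regular*, because the range of $v(x)$ is then empty. At the other extreme, (1.2) implies $(\mu_0/2)$-regularity when $\delta\le\mu_0^2$ (Lemma A.2).

The second alternative admits singular feasible sets, in the spirit of Arutyunov's 2-normality [6]. For example, let $c(x)=\frac12x^\top Qx$, where $Q$ has two eigenvalues at least $\mu$ and two at most $-\mu$. The second alternative then holds everywhere, although $\nabla c$ vanishes at the feasible point $0$.

### 1.2 Contributions

All results use Assumptions 2.1 and 2.2 below. The upper bounds also assume $v(x_0)\le\delta/4$, except for Corollary 3.7.

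1. With no constraint qualification, we find an $(\epsilon,\delta,\gamma)$-point with high probability using $\tilde O(\delta^{-2}\epsilon^{-3}+\delta^{-4}\gamma^{-5})$ evaluations under Option I (Corollary 3.6).

2. The method adapts to an unknown regularity level $\mu\le\min\{1,\delta/\epsilon\}$ (Theorem 3.5). It uses $\tilde O(\mu^{-2}\epsilon^{-3}+\mu^{-4}\gamma^{-5})$ evaluations under Option II, and also under Option I if $\mu\gamma\le\delta$. If the sample Hessians are Lipschitz in mean square, Option III needs only $\tilde O(\mu^{-2}(\epsilon^{-3}+\gamma^{-3}))$.

3. For small $\epsilon,\gamma$ and every $\mu\in[\delta/2,1/4]$, we prove lower bounds that match both rates up to logarithms, for all randomized algorithms in high dimension (Theorem 4.1).

**Table 1.** Bounds for equality constraints with $\delta=\epsilon$, omitting logarithms. The rows with no regularity assume a nearly feasible start.

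| Reference | Regularity | Second-order oracle | Bound | At $\gamma=\sqrt\epsilon$ |
|---|---|---|---|---|
| MESCAL [7] | (1.2) | products | $\epsilon^{-6}\gamma^{-2}+\epsilon^{-5}\gamma^{-5}$ | $\epsilon^{-7.5}$ |
| MESCAL, postulated solver [7] | (1.2) | products | $\epsilon^{-5}+\epsilon^{-4}\gamma^{-5}$ | $\epsilon^{-6.5}$ |
| He, Lu and Pong [13], large $d$ | none | noise-free products | – | $\epsilon^{-6.75}$ |
| **Corollary 3.6, Theorem 4.1** | none | products | $\Theta(\epsilon^{-5}+\epsilon^{-4}\gamma^{-5})$ | $\epsilon^{-6.5}$ |
| **Corollary 3.6, Theorem 4.1** | none | Option III, Assumption 2.3 | $\Theta(\epsilon^{-5}+\epsilon^{-2}\gamma^{-3})$ | $\epsilon^{-5}$ |
| **Corollary 3.7** | (1.2) | products | $\epsilon^{-3}+\gamma^{-5}+\epsilon^{-1}\gamma^{-4}$ | $\epsilon^{-3}$ |

### 1.3 Literature Review

**Expectation-constrained optimization.** Under conditions like (1.2), first-order KKT points can be found with $\tilde O(\epsilon^{-5})$ samples [1, 15]. Cui, Shi, Wang and Xiao [11] obtain $O(\epsilon^{-3})$ with Fletcher's augmented Lagrangian, which relies on a nondegenerate Jacobian. The only second-order sample bounds we know for (1.1) are those of [7]. That paper also has bounds that are smaller by a factor $\epsilon^{-1}$ than the first row of Table 1, but they hold with a probability that decays geometrically in the number of outer iterations.

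**Deterministic constrained methods.** Second-order complexity bounds appear in [9, 13, 21]. The bound of [13] without a constraint qualification also starts from a nearly feasible point. Some such hypothesis is needed, since finding a feasible point is otherwise a global optimization problem.

**Unconstrained second-order methods.** SPIDER [12] and the method of Arjevani et al. [4] use $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ evaluations. The paper [4] also proves an $\Omega(\epsilon^{-3}+\gamma^{-5})$ bound for zero-respecting algorithms. As reported by Chen et al. [10], Wu et al. removed the mixed term by combining dyadic gradient tracking with separate accounting for gradient steps and randomly signed curvature steps. Chen et al. obtain $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$ with reusable Hessian samples.

**Techniques.** Lemmas 3.2 and 3.3 adapt the accounting of Wu et al. and [10], together with the gradient-difference estimator of [4]. Tracking an inner function by an auxiliary variable comes from compositional optimization [18, 20]. Our lower bound builds on the chains of [4, 5, 8]. The new step in the upper bound is to run second-order descent on a simulated constraint value, so that the derivatives of the true penalty function are never estimated.

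### 1.4 Paper Organization

Section 2 presents the framework and bounds its iterations. Section 3 implements the estimates and bounds the sample complexity. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Algorithmic Framework

Without regularity, a quadratic penalty needs a parameter of order $\delta^{-2}$. The smoothness and noise constants of the penalized function are then also of order $\delta^{-2}$. Substituting them into the optimal unconstrained rate gives only $\delta^{-4}\epsilon^{-3}+\delta^{-8}\gamma^{-5}$.

Definition 1.1, however, accepts any multiplier. We therefore compute the multiplier from a known vector $u$ that is updated by our own Taylor models. This vector only has to stay within $O(\delta)$ of $c(x)$.

For $\tau\in(0,1]$, define the Huber penalty
$$\psi(u):=\max\big\{y^\top u-\tfrac\tau2\|y\|^2:\ \|y\|\le1,\ y_i\ge0\ \ \forall i\in\mathcal I\big\}.$$
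It is nonnegative and $1$-Lipschitz, it depends only on $u_+$, and it satisfies
$$\nabla\psi(u)=\frac{u_+}{\max\{\tau,\|u_+\|\}},\qquad \|u_+\|-\frac\tau2\le\psi(u)\le\|u_+\|,\tag{2.1}$$
$$\psi(u+h)\le\psi(u)+\nabla\psi(u)^\top h+\frac{\|h\|^2}{2\tau}.\tag{2.2}$$

**Algorithm 1 (descent with a simulated constraint value).**

*Input:* a point $x=x_0$, an objective weight $\omega\in[0,1]$, and parameters $\alpha,\beta,\tau\in(0,1]$. Set
$$\varrho:=\frac{\alpha\tau}{100},\qquad s:=\frac1{100}\begin{cases}\min\{\beta,\sqrt{\beta\tau}\}&\text{if }\mathcal I=\emptyset,\\ \min\{\beta,\tau\}&\text{otherwise.}\end{cases}$$

1. *Start an epoch.* Set $W=0$ and obtain an estimate $u$ of $c(x)$.
2. Obtain estimates $\hat g$ of $\nabla f(x)$ and $\hat J$ of $\nabla c(x)$. Set $y=\nabla\psi(u)$ and $p=\omega\hat g+\hat J^\top y$.
3. If $\|p\|>\alpha$, take a *gradient step* with $h=-\varrho p/\|p\|$:
$$x\leftarrow x+h,\qquad u\leftarrow u+\hat Jh,\qquad W\leftarrow W+\alpha\varrho.$$
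4. Otherwise let $I=\mathcal E\cup\{i:u_i\ge-\tau\}$, let $\hat J_I$ consist of the rows of $\hat J$ indexed by $I$, and apply a curvature test to
$$A:=\omega\nabla^2f(x)+\sum_iy_i\nabla^2c_i(x)+\frac2\tau\hat J_I^\top\hat J_I.$$
If the test answers $\perp$, **return** $(x,u,y)$. If it answers $(z,\hat q)$, draw a uniform sign $\sigma$ and take a *curvature step*:
$$x\leftarrow x+\sigma sz,\qquad u\leftarrow u+\sigma s\hat Jz+\tfrac{s^2}2\hat q,\qquad W\leftarrow W+\beta s^2.$$
5. Go to line 1 if $W\ge\tau$, and to line 2 otherwise.

We call the increment of $W$ the *credit* of a step. The estimates must meet the following conditions, which Section 3 enforces with high probability.

- **(C1)** In line 1, $\|u-c(x)\|\le\tau/100$.
- **(C2)** In line 2, $|(\hat g,\hat J)-\nabla G(x)|\le\alpha/100$.
- **(C3)** The test answers $\perp$ only if the least eigenvalue of $A$ is at least $-15\beta$. Any other answer satisfies $\|z\|=1$, $z^\top Az\le-\beta$ and $\|\hat q-q\|\le\beta/100$, where $q_i:=z^\top\nabla^2c_i(x)z$.

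**Assumption 2.1.** $G$ is twice continuously differentiable, $f(x_0)-\inf f\le1$, and for all $x,x'$,
$$|\nabla G(x)|\le1,\qquad|\nabla^2G(x)|\le1,\qquad|\nabla^2G(x)-\nabla^2G(x')|\le\|x-x'\|.$$

**Assumption 2.2.** For $k=0,1,2$ and all $x$, the estimator $\nabla^k\hat G(x,\xi)$ is unbiased and $\mathbb E|\nabla^k\hat G(x,\xi)-\nabla^kG(x)|^2\le1$.

**Assumption 2.3 (used only with Option III).** For all $x,x'$, $\mathbb E|\nabla^2\hat G(x,\xi)-\nabla^2\hat G(x',\xi)|^2\le\|x-x'\|^2$.

**Remark 2.1.** The constant $1$ is a normalization. Any finite bounds reduce to it after dividing $f$, $c$ and the tolerances by a common constant.

**Theorem 2.1 (Iteration complexity).** Suppose Assumption 2.1 holds. Let $\Gamma\ge\max\{\tau,\omega+v(x_0)\}$ and
$$\alpha\le\theta\min\{\beta,\tau\},\qquad\theta:=10^{-3}\big(\log(10\Gamma/(\tau\pi))\big)^{-1/2}.\tag{2.3}$$
Consider Algorithm 1 up to the first violation of (C1)–(C3), if there is one. With probability at least $1-\pi/3$, its total credit is at most $10\Gamma$, and any triple $(x,u,y)$ that it returns satisfies:

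(a) $\|u-c(x)\|\le\tau/10$, $y$ is supported on $I$, and $I\subseteq\mathcal E\cup\{i:c_i(x)\ge-2\tau\}$;

(b) $\|\omega\nabla f(x)+\nabla c(x)^\top y\|\le2\alpha$;

(c) $z^\top(\omega\nabla^2f(x)+\sum_iy_i\nabla^2c_i(x))z\ge-16\beta$ for every unit $z$ orthogonal to all $\nabla c_i(x)$, $i\in I$;

(d) $v(x)\le\omega+v(x_0)+\tau$.

*Proof.* We follow three quantities: the simulated merit $P:=\omega f(x)+\psi(u)$, the true merit $\Phi(x):=\omega f(x)+\psi(c(x))$, and the simulation error $e:=u-c(x)$. Let $\Delta$ denote the change in one step and $w$ the credit of that step. Note that $\|\hat J\|,\|\hat q\|\le1.01$.

*Gradient steps.* By Taylor's theorem, (2.2) and (C2),
$$\Delta P\le p^\top h+\frac{\alpha\varrho}{100}+\frac{\varrho^2}2+\frac{\varrho^2}\tau\le-0.9w,\qquad\|\Delta e\|\le\frac{\alpha\varrho}{100}+\frac{\varrho^2}2\le0.015w.$$

*Curvature steps.* If $i\notin I$, then $i\in\mathcal I$, $u_i<-\tau$ and $|\Delta u_i|\le2s<\tau$. Such a coordinate stays negative and has $y_i=0$, so (2.2) can be applied to the coordinates in $I$ alone. Also $\|\Delta u_I\|^2\le2s^2\|\hat J_Iz\|^2+s^4$. Using $s\le\beta/100$ and $s^2\le10^{-4}\beta\tau$, we obtain
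$$\Delta P\le\sigma b+\frac{s^2}2z^\top Az+\frac{\beta s^2}{200}+\frac{s^3}6+\frac{s^4}{2\tau}\le\sigma b-0.4w.$$
Here $b:=s(\omega\nabla f(x)+\hat J^\top y)^\top z$, and $|b|\le2\alpha s$ because $\|p\|\le\alpha$. Similarly, with $b':=s(\hat J-\nabla c(x))z$,
$$\|\Delta e-\sigma b'\|\le\frac{\beta s^2}{200}+\frac{s^3}6\le0.015w,\qquad\|b'\|\le2\alpha s.$$

*One epoch.* Each credit is at most $\tau$, so $W\le2\tau$ throughout. Thus an epoch has at most $2\tau/(\beta s^2)$ curvature steps. The coefficients $b,b'$ are fixed before $\sigma$ is drawn, so the sums $\sum\sigma b$ and $\sum\sigma b'$ within an epoch are martingales. For each of them, the squared increment bounds add up to at most $8\alpha^2\tau/\beta\le8\theta^2\tau^2$.

Let $E:=\lfloor4\Gamma/\tau\rfloor+1\le5\Gamma/\tau$. By (A.1), both martingales have norm at most $\tau/100$ throughout the first $E$ epochs, except with probability
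$$4E\exp\big(-10^{-4}/(16\theta^2)\big)\le\pi/3.$$
Outside this event, at every moment of an epoch that started at $\bar x$,
$$\|e\|\le0.01\tau+0.015W+0.01\tau\le0.05\tau.$$
Since $|P-\Phi(x)|\le\|e\|$, it follows that
$$\Phi(x)\le\Phi(\bar x)-0.4W+0.07\tau.\tag{2.4}$$

*All epochs.* By (2.4), a completed epoch lowers $\Phi$ by more than $\tau/4$. Since $\Phi(x_0)-\inf\Phi\le\Gamma$, epoch $E$ is never completed. The total credit is therefore at most $2\tau E\le10\Gamma$.

*The output.* Part (a) follows from the bound on $e$ and (2.1). Part (b) follows from $\|p\|\le\alpha$ and (C2). For $z$ as in (c), we have $\frac2\tau\|\hat J_Iz\|^2\le\frac2\tau(\alpha/100)^2\le\beta$, so (C3) gives (c). Finally, $\Phi(x)\le\Phi(x_0)+0.07\tau$ and (2.1) give (d). ∎

The outer loop searches for a suitable weight.

**Algorithm 2.** Set $\tau=\delta/16$ and $\omega=\min\{1,\delta/\epsilon\}$, and repeat the following.

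1. Set $\Gamma=\omega+\delta$, $\beta=\omega\gamma/16$ and $\alpha=\theta\min\{\omega\epsilon,\beta,\tau\}$. Here $\theta$ is given by (2.3) with $\pi$ replaced by $\pi/\log_2(24/\delta)$.
2. Run Algorithm 1 from $x_0$ to obtain $(x,u,y)$.
3. If $\|u_+\|\le3\delta/4$, **return** $x$ and $\lambda=y/\omega$. Otherwise halve $\omega$.

**Lemma 2.2.** Suppose Assumption 2.1 holds, $v(x_0)\le\delta/4$, and the problem is $\mu$-regular with $\mu\le\min\{1,\delta/\epsilon\}$. If every run of Algorithm 1 returns a triple satisfying (a)–(d), then Algorithm 2 returns an $(\epsilon,\delta,\gamma)$-point and uses only weights $\omega>\mu/6$.

*Proof.* By (a), $I\subseteq\mathcal A(x)$ and $y\in\mathcal Y(x)$. If the test in line 3 passes, then $v(x)\le\delta$. Dividing (b) and (c) by $\omega$ gives the remaining conditions of Definition 1.1.

Now suppose the test fails for some $\omega\le\mu/3$. By (a) and (2.1), we have $v(x)>\delta/2$, $\|y\|=1$ and
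$$y^\top c(x)\ge\|u_+\|-\tau/10\ge v(x)-\tau/5\ge v(x)-\delta/8.$$
By (d) and $\delta\le2\mu$, we have $v(x)\le\mu/3+5\delta/16<\mu$. So Definition 1.3 applies to $(x,y)$.

However, (b) gives $\|\nabla c(x)^\top y\|\le2\omega<\mu$. Likewise, (c) gives $\sum_iy_iz^\top\nabla^2c_i(x)z\ge-2\omega>-\mu$ for all unit $z\in\mathcal N(x)$. This contradicts $\mu$-regularity. The first weight is at least $\mu$ and each round halves it, which proves the claim. ∎

## 3 Sample Complexity

Throughout this section, Assumptions 2.1 and 2.2 hold and the parameters are as in Theorem 2.1. In particular, $\alpha\le\beta$ and $\alpha\le\tau\le\Gamma$. Lemmas 3.2–3.4 concern the part of a run in which the total credit is at most $10\Gamma$.

That part has polynomially many iterations. We can therefore give each estimate and each test a polynomially small conditional failure probability, so that all of them succeed with probability at least $1-\pi/3$. This costs only logarithmic factors.

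**Lemma 3.1.** Let $X$ be a random tuple with $\mathbb E|X-\mathbb EX|^2\le V$. Then $\tilde O(1+V/a^2)$ independent copies suffice to estimate $\mathbb EX$ within distance $a$, with logarithmic dependence on the failure probability.

*Proof.* Apply (A.2) to each component. By Markov's inequality, an average of $\tilde O(1+V/a^2)$ copies is within $a/3$ of $\mathbb EX$ with probability at least $3/4$.

Following [16], form $k$ independent averages, and return one that is within $2a/3$ of more than half of them. With probability at least $1-e^{-k/8}$, more than half of the averages are within $a/3$ of $\mathbb EX$. In that case a valid choice exists, and every valid choice is within $a$ of $\mathbb EX$. ∎

**Lemma 3.2.** With probability at least $1-\pi/3$, the following holds for all $r>0$. Any family of nonoverlapping time intervals, over each of which $x$ is displaced by more than $r$, has size at most
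$$N(r)=\tilde O\Big(\frac\Gamma{\alpha r}+\frac\Gamma{\beta r^2}\Big).$$

*Proof.* The gradient steps have total length at most $10\Gamma/\alpha$. There are at most $n:=10\Gamma/(\beta s^2)$ curvature steps.

Let $L:=2\log(6n^2/\pi)$. By (A.1) and a union bound, with probability at least $1-\pi/3$, the sum of any $k$ consecutive curvature steps has norm at most $s\sqrt{Lk}$. An interval with displacement greater than $r$ must then contain gradient steps of total length greater than $r/2$, or more than $r^2/(4Ls^2)$ curvature steps. Hence the number of intervals is at most $20\Gamma/(\alpha r)+40L\Gamma/(\beta r^2)$. ∎

**Lemma 3.3 (Tracking).** Let $a\in(0,1]$. On the event of Lemma 3.2, an estimate of $\nabla G(x)$ with error at most $a$ can be maintained at all iterates with $\tilde O(\Gamma/(\alpha a^2))$ evaluations under Option I. Under Option III and Assumption 2.3, the same holds for $\nabla^2G(x)$.

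*Proof.* Let $D$ be the derivative to be tracked. It is $1$-Lipschitz. Put $r_j=2^{-j}$, and let $n$ be the least index with $r_n\le a/2$.

Keep anchors $x^0,\dots,x^n$, all initially equal to $x_0$. Store estimates $D_0$ of $D(x^0)$ and $D_j$ of $D(x^j)-D(x^{j-1})$ for $j\ge1$, each with error at most $a/(2n+2)$. After each step, find the least $j$ with $\|x-x^j\|>r_j$, if there is one. Then move $x^j,\dots,x^n$ to $x$, recompute $D_j$, and set $D_{j+1}=\dots=D_n=0$. This maintains $\|x-x^n\|\le a/2$, so $\sum_jD_j$ is within $a$ of $D(x)$.

When $D_j$ is recomputed for $j\ge1$, the vector $h=x-x^{j-1}$ has norm at most $2r_j$. For $D=\nabla G$, use the estimator
$$\big(\nabla^2\hat G_i(x^{j-1}+th,\xi)\,h\big)_i,\qquad t\text{ uniform on }[0,1].$$
For $D=\nabla^2G$, use $\nabla^2\hat G(x,\xi)-\nabla^2\hat G(x^{j-1},\xi)$. Both are unbiased and have variance $O(r_j^2)$. For $j=0$, sample $D(x)$ directly, with variance at most $1=r_0^2$.

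Since $r_j\ge a/4$, Lemma 3.1 shows that a recomputation at level $j$ costs $\tilde O(r_j^2/a^2)$. It occurs at most $N(r_j)$ times, because $x$ has been displaced by more than $r_j$ since $x^j$ was last set. The total cost is
$$\tilde O\Big(a^{-2}\Big(1+\sum_jr_j^2N(r_j)\Big)\Big)=\tilde O\Big(a^{-2}\Big(1+\frac\Gamma\alpha+\frac\Gamma\beta\Big)\Big)=\tilde O\Big(\frac\Gamma{\alpha a^2}\Big).\qquad∎$$

**Lemma 3.4 (Work of Algorithm 1).** With probability at least $1-\pi$, Algorithm 1 returns a triple satisfying (a)–(d), and the number of evaluations is

- $\tilde O(\Gamma\alpha^{-3}+\Gamma\beta^{-3}s^{-2})$ under Option I;
- $\tilde O(\Gamma\alpha^{-3}+\Gamma\beta^{-5})$ under Option II;
- $\tilde O(\Gamma\alpha^{-3})$ under Option III and Assumption 2.3.

*Proof.* Intersect the events of Theorem 2.1 and Lemma 3.2 with the event that all estimates and tests succeed. The intersection has probability at least $1-\pi$. On it the total credit is bounded, so the algorithm returns.

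Condition (C1) costs $\tilde O(\tau^{-2})$ in each of at most $5\Gamma/\tau$ epochs. Condition (C2) costs $\tilde O(\Gamma\alpha^{-3})$ by Lemma 3.3, and this dominates the cost of (C1). It remains to implement (C3).

*Option I.* Write $A=H+B$, where $B=\frac2\tau\hat J_I^\top\hat J_I$ is known and $\|H\|\le\sqrt2$. To remove the large norm of $B$, set
$$S:=(\mathrm{Id}+B)^{-1/2},\qquad M:=SAS.$$
Then $\|M\|\le3$. One evaluation gives a product with an unbiased symmetric estimate $\hat M$ that satisfies $\mathbb E\|\hat M-M\|^2\le2$. Apply Lemma A.1 to $M$.

If it returns a unit vector $w$, then $z=Sw/\|Sw\|$ satisfies $z^\top Az\le-\beta$, because $\|Sw\|\le1$. We then obtain $\hat q$ from Lemma 3.1.

Conversely, suppose a unit $z$ has $z^\top Az<-15\beta$. Then $z^\top Bz\le\sqrt2$, so $\|S^{-1}z\|^2\le2.5$. Thus $M$ has an eigenvalue below $-6\beta$, and the answer is not $\perp$.

There are $O(\Gamma/(\beta s^2))$ tests, and each costs $\tilde O(\beta^{-2})$.

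*Options II and III.* Maintain an estimate of $\nabla^2G(x)$ with error at most $\beta/100$, and use it to form an estimate $\hat A$ of $A$. If the least eigenvalue of $\hat A$ exceeds $-2\beta$, answer $\perp$. Otherwise return a corresponding unit eigenvector $z$, and compute $\hat q$ from the same Hessian estimates. This satisfies (C3).

Under Option III, Lemma 3.3 bounds the cost by $\tilde O(\Gamma\alpha^{-1}\beta^{-2})=\tilde O(\Gamma\alpha^{-3})$.

Under Option II, estimate $\nabla^2G$ afresh to accuracy $\beta/200$ whenever $x$ is farther than $\beta/200$ from the last point at which this was done. The cost is
$$\tilde O\big(\beta^{-2}(1+N(\beta/200))\big)=\tilde O\big(\Gamma\alpha^{-1}\beta^{-3}+\Gamma\beta^{-5}\big).$$
Young's inequality gives $\alpha^{-1}\beta^{-3}\le\alpha^{-3}+\beta^{-9/2}$, which completes the proof. ∎

**Theorem 3.5 (Sample complexity).** Suppose Assumptions 2.1 and 2.2 hold, $v(x_0)\le\delta/4$, and the problem is $\mu$-regular with $\delta/2\le\mu\le\min\{1,\delta/\epsilon\}$. With probability at least $1-\pi$, Algorithm 2 returns an $(\epsilon,\delta,\gamma)$-point with $\|\lambda\|\le6/\mu$, and the following bounds hold.

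(i) Under Option I, with $k=1$ if $\mathcal I=\emptyset$ and $k=2$ otherwise,
$$\mathcal W=\tilde O\big(\mu^{-2}\epsilon^{-3}+\mu^{-4}\gamma^{-5}\max\{1,\mu\gamma/\delta\}^k\big).$$

(ii) Under Option II, $\mathcal W=\tilde O(\mu^{-2}\epsilon^{-3}+\mu^{-4}\gamma^{-5})$.

(iii) Under Option III and Assumption 2.3, $\mathcal W=\tilde O(\mu^{-2}\epsilon^{-3}+\mu^{-2}\gamma^{-3})$.

*Proof.* With probability at least $1-\pi$, the conclusion of Lemma 3.4 holds in each of the first $\lfloor\log_2(24/\delta)\rfloor$ rounds. By Lemma 2.2, the algorithm stops within these rounds, its output is correct, and every weight satisfies $\omega>\mu/6\ge\delta/12$. In particular, $\|\lambda\|\le6/\mu$ and $\Gamma\le13\omega$.

Since $\omega\epsilon\le\delta=16\tau$, we have $\alpha\ge\theta\omega\min\{\epsilon,\gamma\}/16$. Therefore
$$\Gamma\alpha^{-3}=\tilde O\big(\omega^{-2}(\epsilon^{-3}+\gamma^{-3})\big),\qquad\Gamma\beta^{-5}=O(\omega^{-4}\gamma^{-5}),$$
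$$\Gamma\beta^{-3}s^{-2}=O\big(\omega^{-4}\gamma^{-5}\max\{1,\omega\gamma/\delta\}^k\big).$$
Each right-hand side decreases in $\omega$. Substituting $\omega>\mu/6$ and summing over the rounds proves the theorem. ∎

Every problem is $(\delta/2)$-regular, so taking $\mu=\delta/2$ gives our main upper bound.

**Corollary 3.6 (No constraint qualification).** Suppose Assumptions 2.1 and 2.2 hold and $v(x_0)\le\delta/4$. For all $\epsilon,\delta,\gamma\in(0,1]$, with probability at least $1-\pi$, Algorithm 2 under Option I returns an $(\epsilon,\delta,\gamma)$-point with
$$\mathcal W=\tilde O\big(\delta^{-2}\epsilon^{-3}+\delta^{-4}\gamma^{-5}\big).$$
Under Option III and Assumption 2.3, the bound is $\tilde O(\delta^{-2}(\epsilon^{-3}+\gamma^{-3}))$.

Under the condition used in [7], the initial point need not be nearly feasible.

**Corollary 3.7.** Suppose Assumptions 2.1 and 2.2 hold, $\mathcal I=\emptyset$, $v(x_0)\le1$, and (1.2) holds with a fixed $\mu_0\in(0,1]$. For $\delta=\epsilon\le\mu_0^2$, an $(\epsilon,\epsilon,\gamma)$-point can be found under Option I, with probability at least $1-2\pi$, using
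$$\mathcal W=\tilde O(\epsilon^{-3}+\gamma^{-5}+\epsilon^{-1}\gamma^{-4}).$$
The hidden constant depends on $\mu_0$.

*Proof.* First run Algorithm 1 with $\omega=0$, $\beta=\Gamma=1$, $\tau=\delta/16$ and $\alpha=\theta\tau$. This costs $\tilde O(\delta^{-3})$.

Suppose its output had $v(x)>\delta/4$. Then $y$ would be a unit vector with $y^\top c(x)\ge v(x)-\delta/16$ and $\|\nabla c(x)^\top y\|\le2\alpha<\mu_0/2$. This contradicts Lemma A.2 with $\delta'=\delta/2$.

The output is therefore a valid start for Algorithm 2. Its objective gap is at most $1+\|x-x_0\|$, which may be large, so we modify the first run to control it. Use the weight $\omega=\mu_0/4$ and $\Gamma=2$ in place of $\omega=0$ and $\Gamma=1$. The cost is unchanged. The contradiction above still applies, since now $\|\nabla c(x)^\top y\|\le\omega+2\alpha<\mu_0/2$. Moreover, $\Phi(x)\le\Phi(x_0)+0.07\tau$ gives $f(x)-\inf f\le1+8/\mu_0$.

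By Lemma A.2 with $\delta'=\delta$, the problem is $(\mu_0/2)$-regular. Divide $f$, $\epsilon$ and $\gamma$ by $1+8/\mu_0$, and apply Theorem 3.5(i) from $x$. ∎

## 4 Lower Bounds

We now give the algorithm more power. One *call* returns the values, gradients and Hessian matrices of $\hat G(\cdot,\xi)$ at any chosen point. The sample may be new or may be any sample used before.

**Theorem 4.1.** There is an absolute constant $c_*>0$ with the following property. Let $\epsilon,\gamma\le c_*$ and $\delta/2\le\mu\le1/4$. For every randomized algorithm that makes at most
$$c_*\big(\mu^{-2}\epsilon^{-3}+\mu^{-4}\gamma^{-5}\big)$$
calls, there is an instance on which it returns an $(\epsilon,\delta,\gamma)$-point with probability at most $1/4$. The instance satisfies Assumptions 2.1 and 2.2 and has

- a noise-free objective and a feasible initial point;
- one equality constraint, with $\|\nabla c\|\ge\mu$ everywhere, so that it is $\mu$-regular;
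- dimension polynomial in $1/(\mu\epsilon\gamma)$.

The same statement holds for instances that also satisfy Assumption 2.3, with the budget $c_*\mu^{-2}(\epsilon^{-3}+\gamma^{-3})$.

Taking $\mu=\delta/2$ matches Corollary 3.6. The proof hides a chain function inside a constraint whose multiplier must be of order $1/\mu$. The index $\nu=1$ below gives the term in $\epsilon$, and $\nu=2$ gives the term in $\gamma$. The letter $K$ denotes absolute constants.

Fix $C^\infty$ functions $a,b,\chi:\mathbb R\to\mathbb R$ with compactly supported derivatives such that

- $a\ge0$, $a=0$ on $(-\infty,\frac12]$, $a\ge1$ on $[1,\infty)$, and $a',a''\ge0$ on $[-1,1]$;
- $b\le0$, and $b',b''\le-1$ on $[-1,1]$;
- $0\le\chi\le1$, $\chi=1$ on $[-\frac14,\frac14]$, and $\chi=0$ outside $(-\frac12,\frac12)$.

For $t\in\mathbb R^T$, put $t_0:=1$ and define, for $i=1,\dots,T$,
$$h_i(t):=a(t_{i-1})b(t_i)+(-1)^\nu a(-t_{i-1})b(-t_i),\qquad\Theta_i(t):=\chi\Big(\sum_{l\ge i}(1-\chi(t_l))\Big).$$
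A sample $\xi$ consists of $T$ independent Bernoulli$(p)$ entries. Set
$$H(t):=\sum_ih_i(t),\qquad\hat H(t,\xi):=H(t)+\sum_i\Big(\frac{\xi_i}p-1\Big)\Theta_i(t)h_i(t).$$

**Lemma 4.2.** These functions have the following properties.

(i) $|H|\le KT$, $\|\nabla H\|\le K\sqrt T$, and $\|\nabla^2H\|,\|\nabla^3H\|\le K$.

(ii) For $k=0,\dots,3$, $\nabla^k\hat H$ is unbiased and $\mathbb E\|\nabla^k\hat H-\nabla^kH\|^2\le K/p$.

(iii) If $|t_T|<1$, there is $j\geq1$ with $|t_j|<1$ and $\partial_j^\nu H(t)\le-1$.

(iv) If $0\le j<T$ and $|t_l|<\frac14$ for all $l>j$, then in a neighborhood of $t$ the function $\hat H$ equals
$$\hat H^{[j]}:=\sum_{i\le j}\Big[1+\Big(\frac{\xi_i}p-1\Big)\Theta_i(t_1,\dots,t_j,0,\dots,0)\Big]h_i+\frac{\xi_{j+1}}p\,h_{j+1}.$$

*Proof.* (i) Each $h_i$ is bounded, has bounded derivatives, and involves only two consecutive coordinates.

(ii) Unbiasedness is immediate. If $|t_{i-1}|\le\frac12$, or if $|t_l|\ge\frac12$ for some $l\ge i$, then $\Theta_ih_i$ and all its derivatives vanish at $t$. So at most one index $i$ contributes noise at any given point.

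It remains to bound the derivatives of $\Theta_i$. They vanish unless $\Sigma:=\sum_{l\ge i}(1-\chi(t_l))\le\frac12$. Since $1-\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty(1-\chi)$, and hence $\|\nabla\Sigma\|^2\le K\Sigma\le K$ on this set. The higher derivatives of $\Sigma$ are diagonal with bounded entries. The chain rule and $\mathbb E(\xi_i/p-1)^2\le1/p$ give (ii).

(iii) Take the least $j$ with $|t_j|<1$, so that $|t_{j-1}|\ge1$. Then
$$\partial_j^\nu h_j=a(t_{j-1})b^{(\nu)}(t_j)+a(-t_{j-1})b^{(\nu)}(-t_j)\le-1.$$
If $j<T$, the only other contribution is
$$\partial_j^\nu h_{j+1}=a^{(\nu)}(t_j)b(t_{j+1})+a^{(\nu)}(-t_j)b(-t_{j+1})\le0.$$

(iv) Near $t$, we have $h_i=0$ for $i\ge j+2$ and $\chi(t_l)=1$ for $l>j$. In particular, $\Theta_{j+1}=1$. ∎

*Proof of Theorem 4.1.*

**Step 1: the instance.** Let $\kappa>0$ be a small absolute constant, and let $c_*$ be small in terms of $\kappa$. Define
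$$(\eta,\ell):=\begin{cases}(10\mu\epsilon/\kappa,\ 1)&\text{if }\nu=1,\\ (10\mu\gamma/\kappa,\ 10\mu\gamma/\kappa^2)&\text{if }\nu=2,\end{cases}$$
$$T:=\Big\lfloor\frac{\kappa\mu}{\eta\ell^2}\Big\rfloor,\qquad p:=\frac{\eta^2}{\kappa^2},\qquad R:=\frac2\eta.$$
For small $c_*$, we have $\eta\le\kappa$, $\ell\le1$, $\eta/\ell\le\kappa$ and $T\ge1$.

Let $U\in\mathbb R^{n\times T}$ have orthonormal columns $u_1,\dots,u_T$. For $x\in\mathbb R^n$, set
$$\hat\varphi(x,\xi):=\eta\ell^2\,\chi(\|x\|/R)\,\hat H(U^\top x/\ell,\xi),\qquad V(x):=\tfrac14\sqrt{R^2/16+\|x\|^2},$$
and let $\varphi:=\mathbb E\hat\varphi$ and $g:=\varphi+V$.

Fix a smooth $\phi:\mathbb R\to\mathbb R$ with $0\le\phi'\le1$, $\phi'=0$ on $(-\infty,-4]$ and $\phi'=1$ on $[-3,\infty)$. The instance has variables $(x,r)\in\mathbb R^n\times\mathbb R$, starts at the feasible point $(0,0)$, and is given by
$$f(x,r):=\kappa\phi(r),\qquad C(x,r,\xi):=\hat\varphi(x,\xi)+V(x)-g(0)-\mu r.$$

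We check the assumptions using Lemma 4.2(i)–(ii) and the product rule.

- We have $|\varphi|\le K\eta\ell^2T\le K\kappa\mu$.
- Since $\eta\ell\sqrt T\le\sqrt{\kappa\mu\eta}\le\kappa$ and $\eta/\ell\le\kappa$, the first three derivatives of $\varphi$ have norm at most $K\kappa$.
- The noise in derivatives of order at most two has root mean square at most $K\eta/\sqrt p=K\kappa$.
- We have $\|\nabla V\|\le\frac14$, $\|\nabla^2V\|\le1/R$ and $\|\nabla^3V\|\le K/R^2$.

Thus Assumptions 2.1 and 2.2 hold for small $\kappa$. Also $\partial_rc=-\mu$, so $\|\nabla c\|\ge\mu$.

**Step 2: every solution reaches the end of the chain.** Let $(x,r)$ be an $(\epsilon,\delta,\gamma)$-point with multiplier $\lambda$. For small $\kappa$, we have $g(x)-g(0)\ge-\mu$. Together with $|c|\le\delta\le2\mu$, this gives $r\ge-3$, so $\phi'(r)=1$ and $\phi''(r)=0$.

First-order stationarity gives $|\kappa-\lambda\mu|\le\epsilon\le\kappa/2$. Therefore
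$$\lambda\ge\frac\kappa{2\mu},\qquad\|\nabla g(x)\|\le\frac\epsilon\lambda\le\frac{2\mu\epsilon}\kappa\le\mu.\tag{4.1}$$
For a unit $z\in\mathbb R^n$, the vector $(z,\nabla g(x)^\top z/\mu)$ is tangent to the constraint and has squared norm at most $2$. Second-order stationarity then gives
$$z^\top\nabla^2g(x)z\ge-\frac{2\gamma}\lambda\ge-\frac{4\mu\gamma}\kappa.\tag{4.2}$$

If $\|x\|\ge R/4$, then $\|\nabla g(x)\|\ge\frac16-K\kappa$. This contradicts $\|\nabla g(x)\|\le2\mu\epsilon/\kappa$ for small $c_*$. So $\|x\|<R/4$, and the cutoff equals $1$ near $x$.

Suppose that $|u_T^\top x|<\ell$, and take $j$ from Lemma 4.2(iii) at $t=U^\top x/\ell$. The $\nu$-th derivative of $\varphi$ along $u_j$ is at most $-\eta$. That of $V$ is at most $1/R=\eta/2$, where for $\nu=1$ we use $|u_j^\top x|<1$. So the $\nu$-th derivative of $g$ along $u_j$ is at most $-\eta/2$. This contradicts (4.1) if $\nu=1$, and (4.2) if $\nu=2$. Hence every solution satisfies
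$$\|x\|<R/4\qquad\text{and}\qquad|u_T^\top x|\ge\ell.\tag{4.3}$$

**Step 3: the chain is revealed slowly.** Choose $U$ uniformly at random, and fix the internal randomness of an algorithm that makes $N\le T/(8p)$ calls.

Consider a simulated oracle with a counter $j$, initially $0$. It answers each call with $\hat H^{[j]}$ in place of $\hat H$. It then increases $j$ by one if the queried sample has $\xi_{j+1}=1$. The simulation stops if $j$ reaches $T$.

The answers so far depend on $U$ only through $u_1,\dots,u_j$, for the current value of $j$. Condition on these vectors and on all sample entries inspected so far. Then two facts hold.

- For any sample, the entry $\xi_{j+1}$ either has not been inspected or is known to be zero. Each call therefore increases $j$ with probability at most $p$. By Markov's inequality, $j$ reaches $T$ with probability at most $1/8$.
- Each $u_l$ with $l>j$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_j$. If the next query or the output has $\|x\|\le R$, then $|u_l^\top x|\ge\ell/4$ with probability at most $16R^2/(\ell^2(n-T))$.

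Take $n:=T+\lceil128(N+1)TR^2/\ell^2\rceil$. By a union bound, with probability at least $3/4$ the counter stays below $T$ and none of these large inner products occurs.

On this event, the simulated and true answers coincide. For $\|x\|\le R$ this follows from Lemma 4.2(iv), and for $\|x\|>R$ the cutoff vanishes. The output then violates (4.3). Averaging shows that for some $U$ the success probability is at most $1/4$.

**Step 4: the rates.** For $\nu=1$, $T/p$ is of order $\mu^{-2}\epsilon^{-3}$. For $\nu=2$, it is of order $\mu^{-4}\gamma^{-5}$. Choosing the larger of the two proves the first claim.

For $\nu=1$, the noise in the third derivative also has root mean square at most $K\kappa$, so Assumption 2.3 holds. For $\nu=2$, take $p=1$ instead. The instance is then noise-free, and $T$ is of order $\mu^{-2}\gamma^{-3}$. This proves the second claim. ∎

## 5 Final Remarks

From a nearly feasible start and under bounded-variance noise, second-order stationarity under expectation constraints needs no constraint qualification. Compared with the unconstrained rate $\epsilon^{-3}+\gamma^{-5}$, the price is a factor $\delta^{-2}$ in the gradient term and a factor $\delta^{-4}$ in the curvature term. Both factors are necessary. Four questions remain open.

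- When $\mu\gamma>\delta$, our bound for Hessian-vector products can exceed the lower bound. This regime does not arise in Corollary 3.6.
- The hard instances have bounded variance, but their noise has no almost-sure bound independent of the tolerances. We do not prove optimality for the smaller noise class of [7].
- We treat finitely many smooth equalities and inequalities, and not an additional abstract convex set.
- For inequalities, Definition 1.1 tests curvature on the tangent space of the nearly active constraints, and not on the whole critical cone.

## A Additional Results

We use two published inequalities. First, let $(Z_k)$ be a martingale in a Euclidean space with $Z_0=0$ and $\|Z_k-Z_{k-1}\|\le b_k$ for constants $b_k$. Then [17, Theorem 3.5]
$$\mathbb P\Big(\sup_k\|Z_k\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_kb_k^2}\Big).\tag{A.1}$$
Second, for independent centered $d\times d$ random matrices $X_k$, the main theorem of [19] implies
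$$\mathbb E\Big\|\sum_kX_k\Big\|^2\le K\log^2(2d)\sum_k\mathbb E\|X_k\|^2,\tag{A.2}$$
where $K$ is an absolute constant. For vectors and scalars, this holds with $1$ in place of $K\log^2(2d)$.

The next lemma is a version of the guarantee for Oja's method [2, 14]. We include a proof because we assume only a variance bound.

**Lemma A.1.** Let $M$ be symmetric with $\|M\|\le3$. Suppose we can multiply vectors by independent symmetric unbiased estimates $\hat M$ with $\mathbb E\|\hat M-M\|^2\le2$. For $\beta\in(0,1]$, there is a procedure that uses $\tilde O(\beta^{-2})$ products and, with probability at least $1-\pi$, does one of the following:

- it returns a unit vector $w$ with $w^\top Mw\le-\beta$;
- it returns $\perp$, and all eigenvalues of $M$ are at least $-6\beta$.

*Proof.* Take $T=\lceil K\beta^{-2}\log^2(2d)\rceil$ with $K$ large, and $\eta=1/(10\sqrt T)$. One trial draws $w_0$ uniformly from the unit sphere and iterates
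$$w_t=(\mathrm{Id}-\eta\hat M_t)w_{t-1}.$$
It then picks $t\in\{0,\dots,T-1\}$ uniformly and uses Lemma 3.1 to estimate $R_t:=w_t^\top Mw_t/\|w_t\|^2$ within $\beta$. We set $R_t=0$ if $w_t=0$. The trial accepts $w_t/\|w_t\|$ if the estimate is at most $-2\beta$.

When the estimate is accurate, an accepted vector has $R_t\le-\beta$. Suppose that $M$ has least eigenvalue $-\lambda\le-6\beta$, with unit eigenvector $e$. We show that $R_t\le-3\beta$ with probability at least $0.4$. It then suffices to run $O(\log(2/\pi))$ trials and return $\perp$ if none accepts.

Let $B:=(\mathrm{Id}-\eta\hat M_T)\cdots(\mathrm{Id}-\eta\hat M_1)$ and $\rho:=1+\eta\lambda=\|\mathrm{Id}-\eta M\|$. By independence,
$$\mathbb E[B^\top e]=\rho^Te,\qquad\mathbb E\|B^\top e\|^2\le(\rho^2+2\eta^2)^T\le1.021\rho^{2T}.$$
By Chebyshev's inequality, $\|B^\top e\|\ge\rho^T/2$ with probability at least $0.91$. Given $B$, we have $|e^\top Bw_0|\ge\|B^\top e\|/(100\sqrt d)$ with probability at least $0.99$. So with probability at least $0.9$,
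$$\|w_T\|\ge\rho^T/(200\sqrt d).$$

On the other hand, $\mathbb E[\|w_{t+1}\|^2\mid w_0,\dots,w_t]\le(1-2\eta R_t+11\eta^2)\|w_t\|^2$. Therefore
$$\|w_t\|^2\exp\Big(2\eta\sum_{i<t}R_i-11\eta^2t\Big)$$
is a nonnegative supermartingale that starts at $1$. At time $T$ it is at most $10$ with probability at least $0.9$.

Combining the two bounds, with probability at least $0.8$,
$$-\frac1T\sum_{t<T}R_t\ge\frac{\log\rho}\eta-\frac{\log(700\sqrt d)}{\eta T}\ge\frac34\lambda.$$
Since $-R_t\le\lambda$ always, at least half of the indices then satisfy $R_t\le-\lambda/2\le-3\beta$. ∎

**Lemma A.2.** Suppose Assumption 2.1 and (1.2) hold, $\mathcal I=\emptyset$, and $0<\delta'\le\mu_0^2$. If $v(x)>\delta'/2$ and a unit vector $y$ satisfies $y^\top c(x)\ge v(x)-\delta'/8$, then $\|\nabla c(x)^\top y\|\ge\mu_0/2$.

*Proof.* On $\{v>0\}$, the gradient of $v$ is locally Lipschitz and has norm at least $\mu_0$. Follow the unit-speed steepest descent curve of $v$ from $x$ until $v$ has dropped by $\delta'/2$. This gives a point $x'$ with $\|x'-x\|\le\delta'/(2\mu_0)$. Since $y^\top c(x')\le v(x')$, Taylor's theorem yields
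$$\frac{3\delta'}8\le y^\top\big(c(x)-c(x')\big)\le\|\nabla c(x)^\top y\|\frac{\delta'}{2\mu_0}+\frac{\delta'^2}{8\mu_0^2}.$$
The last term is at most $\delta'/8$, and the claim follows. ∎
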